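# The Limits of Amortized Task Evaluation in Convex Tail-Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adaptation minimizes the mean loss on the hardest fraction $q$ of tasks. With randomly drawn tasks, accuracy $\varepsilon$ costs about $N_{\rm MC}=1/(q\varepsilon^2)$ evaluations. Model Predictive Task Sampling (MPTS) aims to save the factor $1/q$ by predicting difficulty from task identifiers. We determine how much any method can save under the Lipschitz and margin assumptions of MPTS. We consider convex losses, exact loss values, identifiers uniform on $[0,1]^d$ and unrestricted parameter dimension.

For fixed $d\ge3$, a fixed margin constant $\rho\ge32$ and $q\ge\varepsilon^{d-2}$, the optimal number of evaluations has order
$$\varepsilon^{-2}+N_{\rm MC}^{\,1-1/(2d)},$$
up to one logarithm. Without the margin assumption, the saving disappears in this regime. Our method discards some evaluated tasks. In contrast, a pipeline that selects a fixed fraction $q\le1/2$ of a random pool and follows its average gradient, with preset step sizes at most one, needs $\Omega(\varepsilon^{-2d/3})$ evaluations whatever predictor it uses.

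## 1 Introduction

A model trained over a distribution of tasks is often judged by its worst outcomes. Robust meta-learning and domain randomization therefore minimize the conditional value-at-risk (CVaR), the mean loss on the hardest fraction $q=1-\alpha$ of tasks [1,2]. Finding those tasks is expensive. Monte Carlo methods evaluate about $1/q$ tasks for each one they train on. For convex Lipschitz losses and randomly drawn tasks, the optimal cost is $N_{\rm MC}=1/(q\varepsilon^2)$ up to logarithms [3].

Wang et al. [1] proposed MPTS to remove this overhead. A risk predictive model (RPM) learns difficulty as a function of a task identifier, and only tasks predicted to be hard are evaluated. Their theory assumes that the loss is Lipschitz in the identifier and that near-ties between tasks are rare. It shows that difficulty rankings change slowly during training. It does not bound the cost of learning those rankings. Later work improves the selection rule [4] and the predictor [5], which raises the question of how far such improvements can go.

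### 1.1 The price of learning which tasks are hard

This work answers that question for convex losses with exact loss values. For fixed identifier dimension $d\ge3$, a fixed margin constant $\rho\ge32$ and $q\ge\varepsilon^{d-2}$, we prove three results.

1. Every algorithm needs $\Omega(\varepsilon^{-2}+N_{\rm MC}^{1-1/(2d)})$ evaluations on some problem with at most $\varepsilon^{-2}$ parameters. This holds even if it chooses tasks freely.
2. An explicit algorithm matches this bound up to one logarithm, in every parameter dimension.
3. The MPTS pipeline, with preset step sizes at most one and fixed $q\le1/2$, needs $\Omega(\varepsilon^{-2d/3})$ evaluations for every RPM. When $d\ge4$, this is polynomially worse than using no predictor.

In all our hard instances, the set of tail tasks stays fixed throughout training. The lower bounds therefore persist when no task ever enters or leaves the tail.

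### 1.2 Tail risk and evaluation cost

Tasks have identifiers $\tau\in\mathcal T=[0,1]^d$ with uniform law $\mu$. A learner $\theta\in\Theta\subset\mathbb R^n$ has loss $\ell(\tau;\theta)$. Integrals are with respect to $\mu$ unless indicated otherwise.

**Definition 1 (Conditional Value-at-Risk).** Let $q\in(0,1]$ and $\mathcal U=\{u:0\le u\le1/q,\ \int u=1\}$. For bounded measurable $f$,
$$\operatorname{CVaR}(f)=\sup_{u\in\mathcal U}\int uf=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1q\int(f-\zeta)_+\Big\}.\tag{1}$$
The minimum is attained at the quantile $v(f)=\sup\{y:\mu(f\ge y)\ge q\}$ [2]. We write $F(\theta)=\operatorname{CVaR}(\ell(\cdot;\theta))$ and $F^*=\min_\Theta F$.

**Definition 2 (Evaluation Complexity).** An evaluation returns the loss and a stochastic subgradient at a chosen pair $(\tau,\theta)$. Let $N^*(\varepsilon)$ be the least number of evaluations with which a randomized algorithm guarantees $\mathbb EF(\hat\theta)-F^*\le\varepsilon$ on all problems satisfying Assumptions 1–3 in Section 4. The algorithm knows $\Theta,d,q$ and $\rho$, and $n$ is unrestricted.

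## 2 Results

This section describes the findings, and Section 4 states them formally. We first isolate the class of methods to which MPTS belongs.

**Definition 3 (Selection-Only Pipeline).** At iteration $t$, draw $\hat{\mathcal B}$ fresh independent identifiers from $\mu$. Select $\mathcal B=q\hat{\mathcal B}$ of them by any randomized rule based on the identifiers and the whole history. Evaluate the selected tasks and update
$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac{\eta_t}{\mathcal B}\sum_{i=1}^{\mathcal B}\nabla\ell(\tau_{t,i};\theta_t)\Big),$$
where $\Pi_\Theta$ is Euclidean projection. After $T$ iterations, output a weighted average of the iterates. The starting point, the horizon $T$, the steps $\eta_t\in[0,1]$ and the averaging weights are fixed in advance.

The selection rules of [1,4,5] are all allowed, as is returning the last iterate.

### 2.1 Prediction saves at most a $2d$-th root of the Monte Carlo cost

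**Table 1. Evaluations needed for accuracy $\varepsilon$.** Here $d\ge3$ and $\rho\ge32$ are fixed, $q\ge\varepsilon^{d-2}$, and $\varepsilon$ is small. Tildes hide logarithms.

| Setting | Evaluations | Source |
|---|---|---|
| Randomly drawn tasks, no identifiers | $\tilde\Theta(N_{\rm MC})$ | [3] |
| Lipschitz identifiers, no margin | $\tilde\Theta(N_{\rm MC})$ | Theorems 1, 2 |
| Lipschitz identifiers and margin | $\tilde\Theta(\varepsilon^{-2}+N_{\rm MC}^{1-1/(2d)})$ | Theorems 1, 2 |
| Same, selection-only, $q\le\frac12$, $\varepsilon\le q^2/\rho$ | $\Omega(q\,(q\varepsilon)^{-2d/3})$ | Theorem 3 |

Up to logarithms, the best possible speed-up has order
$$\min\{1/q,\ N_{\rm MC}^{1/(2d)}\}.$$
The full factor $1/q$ sought in [1] is thus attainable, but only once $\varepsilon$ falls to about $q^{d-1/2}$.

The exponent has a simple origin. The pairwise margin assumption allows a region of volume about $\sqrt h$ whose losses all lie within $h$ of each other. This region holds $h^{1/2-d}$ cells of side $h$. One can hide $qh^{-d}$ tail cells among them, and missing these cells costs $\varepsilon$ when $h^d\asymp q\varepsilon^2$.

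### 2.2 A few surveys of the risk landscape attain the limit

The optimal method maps the landscape at only $O(\log(1/\varepsilon))$ anchor points. Each survey identifies tasks that lie safely below the tail at the anchor. The method then solves a relaxed problem in which each such task may be misjudged by as much as its distance below the tail. Moving halfway from the anchor to the relaxed solution cancels these errors by convexity. No ranking needs to be preserved between iterations.

### 2.3 Selection alone can be slower than using no predictor

In the regime of Table 1, the optimal method stops refining its predictions at scale $(q\varepsilon^2)^{1/d}$. Below that scale it evaluates tasks and discards the easy ones. A selection-only pipeline must instead resolve the tail boundary at scale $(q\varepsilon)^{2/3}$ when $\varepsilon$ is small. Theorem 3 shows that no RPM avoids this, even with one parameter and affine losses.

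### 2.4 Minimizing tail risk is harder than measuring it

Proposition 1 estimates the CVaR of one learner with $O(\varepsilon^{-2}+N_{\rm MC}^{(2d-1)/(2d+4)})$ evaluations, for fixed $d$ and $\rho$. For example, take $d=3$ and $q=\varepsilon$. Up to logarithms, Monte Carlo minimization costs $\varepsilon^{-3}$ and optimal minimization costs $\varepsilon^{-5/2}$. Estimation costs only $O(\varepsilon^{-2})$. Our lower bound obtains the larger exponent by embedding many independent decisions in one landscape.

## 3 Discussion

The Lipschitz and margin assumptions of MPTS support a polynomial saving in task evaluations, and Theorems 1 and 2 determine its exponent for convex losses. Theorem 3 shows that better predictors alone cannot deliver this saving when $d\ge4$. The pipeline must also change, for example by checking ambiguous tasks before training on them.

These are worst-case results for fixed $d$, and their constants deteriorate quickly with $d$. They do not contradict the experiments in [1] or its convergence statement for a biased surrogate. The lower bounds also apply to larger classes that allow nonconvex or noisy losses. The upper bound needs convexity and exact loss values. We leave open the logarithmic gap, the optimal cost at a prescribed parameter dimension, and whether Theorem 3 is tight.

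## 4 Methods

### 4.1 Theoretical Limits of Amortized Evaluation

The following assumptions are those of [1], with constants normalized and convexity added. Positive constants $c_d,C_d$ depend only on $d$ and may change between occurrences.

**Assumption 1 (Lipschitz Continuity and Convexity).** The set $\Theta$ is compact and convex with Euclidean diameter at most $1$. The loss takes values in $[0,1]$. It is convex and $1$-Lipschitz in $\theta$, and $1$-Lipschitz in $\tau$ for $\|\cdot\|_\infty$.

**Assumption 2 (Stochastic Gradients).** An evaluation returns $\ell(\tau;\theta)$ exactly, together with a vector $\tilde\nabla\ell(\tau;\theta)$. Given the past, this vector has second moment at most $2$. Its mean is $\nabla\ell(\tau;\theta)$, a fixed measurable choice of subgradient.

**Assumption 3 (Margin Anti-Concentration).** For independent $\tau,\tau'\sim\mu$, every $\theta\in\Theta$ and every $s>0$,
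$$\mathbb P\big(|\ell(\tau;\theta)-\ell(\tau';\theta)|\le s\big)\le\rho s.$$
Here $\rho\in[1,\infty]$, and $\rho=\infty$ means that no margin is assumed.

In [1] the margin is imposed at the iterates. We impose it on all of $\Theta$ because we compare all algorithms. Define
$$m(s)=\min\{1,\sqrt{\rho s}\},\qquad h(\varepsilon)=\max\{\varepsilon,(q\varepsilon^2)^{1/d}\},\qquad \Psi(\varepsilon)=\frac1{\varepsilon^2}+\frac{m(h(\varepsilon))}{h(\varepsilon)^d}.$$

**Theorem 1 (Lower Bound for Every Algorithm).** Let $\rho\in[32,\infty]$, $q\in(0,1]$ and $\varepsilon\le c_d$. Then $N^*(\varepsilon)\ge c_d\Psi(\varepsilon)$. The hard instances have $n\le\varepsilon^{-2}$ and noiseless subgradients of norm at most $1$.

**Theorem 2 (Matching Upper Bound).** Let $q\in(0,1]$ and $\varepsilon\le1/2$. Under Assumptions 1–3, Algorithm 3 achieves $\mathbb EF(\hat\theta)-F^*\le\varepsilon$ without knowing $\rho$. It uses at most $C_d\Psi(\varepsilon)\log(1/\varepsilon)$ evaluations if $d\ge3$, and at most $C_d\Psi(\varepsilon)\log^3(1/\varepsilon)$ if $d\le2$.

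When $q\ge\varepsilon^{d-2}$, we have $h(\varepsilon)=N_{\rm MC}^{-1/d}$. This gives the middle rows of Table 1.

**Theorem 3 (Lower Bound for Selection-Only Pipelines).** Let $\rho\in[32,\infty]$, $q=\mathcal B/\hat{\mathcal B}\le1/2$ and $\varepsilon\le c_dq$. Consider any selection-only pipeline on $\Theta=[0,1]$ with
$$\mathcal BT\le c_d\,q\min\{\varepsilon^{-d},\ \rho^{d/3}(q\varepsilon)^{-2d/3}\}.$$
Then $\mathbb EF(\hat\theta)-F^*>\varepsilon$ for some loss that satisfies Assumptions 1–3, is affine in $\theta$ and has noiseless gradients.

**Proposition 1 (Cost of Measuring Tail Risk).** Let $\rho<\infty$ and $\varepsilon\le1/2$. Under Assumptions 1–3, the value of $F$ at a given point can be estimated with mean absolute error at most $\varepsilon$ using $C_d(\varepsilon^{-2}+\sqrt\rho\,N_{\rm MC}^{(2d-1)/(2d+4)})$ evaluations.

All proofs are in the Supplementary Information.

### 4.2 Constructing Hard Risk Landscapes

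Let $1/r\ge96d$ be an integer and put $H=r/(3d)$. Let $p$ be a positive even multiple of $r$ satisfying
$$p\le m(r)/\sqrt{24d}.\tag{2}$$
The choice $p=2r$ is feasible because $m(r)\ge\sqrt r$.

For $p_0\in[0,1-p]$, call $[p_0,p_0+p]\times[0,1]^{d-1}$ the *plateau*. Tile it with $M=pr^{-d}$ cubes of side $r$. On a cell $c$ with center $\tau_c$, put
$$\psi_c(\tau)=1-(2\|\tau-\tau_c\|_\infty/r)^d.$$
This function vanishes on the cell boundary and is $(2d/r)$-Lipschitz. It is uniform on $[0,1]$ when $\tau$ is uniform on $c$.

A *profile* is a continuous, monotone, piecewise linear function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $1/2\le|\varphi'|\le3/2$. Given a profile for each cell, define
$$f(\tau)=\begin{cases}\frac12+H\varphi_c(\psi_c(\tau)),&\tau\in c,\\ \frac12+\frac14(p_0-\tau_1)_+-\frac14(\tau_1-p_0-p)_+,&\tau\text{ off the plateau}.\end{cases}\tag{3}$$

**Lemma 1 (Admissible Landscapes).** For $\rho\ge32$ and any profiles, $f$ takes values in $[1/4,3/4]$, is $1$-Lipschitz, and satisfies the inequality in Assumption 3.

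### 4.3 Surveying the Landscape at an Anchor

From here on, cells are dyadic cubes. A cell $c$ of depth $j$ has side $s_c=s_j=2^{-j}$ and center $\tau_c$.

> **Algorithm 1: Survey.** *Input:* anchor $\bar\theta$ and depth $J$.
>
> Set $\mathcal C_0=\{\mathcal T\}$. For $j=0,\dots,J$:
> 1. Evaluate $y_c=\ell(\tau_c;\bar\theta)$ for each $c\in\mathcal C_j$.
> 2. Let $v_j$ be the largest $y$ such that the cells of $\mathcal C_j$ with $y_c\ge y$ have total volume at least $q$.
> 3. *Keep* $c$ if $y_c>v_j-7s_j$, and *retire* it otherwise. Let $\mathcal C_{j+1}$ consist of the children of the kept cells.

Kept cells have total volume at least $q$, so every $v_j$ exists. Write $\bar v=v(\ell(\cdot;\bar\theta))$, and let $\Delta=(\bar v-\ell(\cdot;\bar\theta))_+$ be the distance below the tail.

**Lemma 2 (Survey Guarantee).** On each retired cell $c$ we have $\Delta\ge6s_c$. The cells kept at depth $j$ have volume at most $q+3m(s_j)$, and $|\mathcal C_j|\le5(q+m(s_j))s_j^{-d}$.

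### 4.4 Optimizing with Prediction Slack

Partition $\mathcal T$ into a set $A$ of volume $a$ and a family $\mathcal P$ of surveyed cells. Tail membership will be checked by evaluation on $A$ and predicted on $\mathcal P$. Put $s(\tau)=0$ on $A$ and $s(\tau)=s_c$ on $c\in\mathcal P$.

For $x=(\theta,\zeta)\in\mathcal X=\Theta\times[0,2]$, let $g(\tau;x)=\ell(\tau;\theta)-\zeta$. Given $\delta\le1/3$, set
$$S=\sum_{j=0}^Js_j\sqrt{|\mathcal C_j|},\qquad \Lambda=\ln\frac{2^{Jd}}\delta,\qquad \eta=\frac{\delta}{6(1+a/q)},\qquad\eta_c=\frac{s_c}{16S^2},$$
$$T=\big\lceil16\cdot4^JS^2\Lambda+15(1+a/q)\delta^{-2}\big\rceil.\tag{4}$$
The sampler uses weights in
$$\mathcal W=\{w\in\mathbb R^{\mathcal P}:0\le w_c\le\mu(c)/q,\ \|w\|_1\le1\}$$
and the divergence $\mathsf D(w,w')=\sum_c\eta_c^{-1}\big(w_c\ln(w_c/w'_c)-w_c+w'_c\big)$.

> **Algorithm 2: Relaxed solver.** Start from any $x_1\in\mathcal X$ and $w_{1,c}=\delta\mu(c)$. For $t=1,\dots,T$, using independent draws:
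>
> 1. *Update the learner.* Draw $\tau$ uniformly from $A$. Draw $c\in\mathcal P$ with probability $w_{t,c}/\|w_t\|_1$. Set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta G_t)$, where
> $$G_t=(0,1)+\frac aq\mathbf 1[g(\tau;x_t)>0]\,(\tilde\nabla\ell(\tau;\theta_t),-1)+\|w_t\|_1(\tilde\nabla\ell(\tau_c;\theta_t),-1).$$
> 2. *Predict risks.* Draw one surveyed cell $b$, where $b\in\mathcal C_j$ has probability $\pi_b=s_j/(S\sqrt{|\mathcal C_j|})$. Evaluate $D_b=g(\tau_b;x_t)-g(\tau_{{\rm parent}(b)};x_t)$, omitting the second term at the root. For each $c\in\mathcal P$, set
> $$\hat g_{t,c}=\mathbf 1[c\subseteq b]\,D_b/\pi_b,\qquad R_{t,c}=\hat g_{t,c}-2s_c.$$
> 3. *Update the sampler.* Set $\tilde w_c=w_{t,c}e^{\eta_cR_{t,c}}$ and $w_{t+1}=\arg\min_{w\in\mathcal W}\mathsf D(w,\tilde w)$.
>
> Return $z=T^{-1}\sum_{t=1}^T\theta_t$. Terms involving an empty $A$ or $\mathcal P$ are omitted.

**Lemma 3 (Optimality up to Slack).** Algorithm 2 uses at most $4T$ evaluations, and
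$$\mathbb E\operatorname{CVaR}\big(\ell(\cdot;z)-6s\big)\le F^*+5\delta.$$

### 4.5 Overall Algorithm

> **Algorithm 3: Survey, solve and average.** Let $I=\lceil\log_2(2/\varepsilon)\rceil$ and choose any $\bar\theta\in\Theta$. For $k=1,\dots,I$:
>
> 1. Put $\delta=\delta_k=(3/2)^{I-k}\varepsilon/44$. Let $J$ be the least integer with $2^{-J}\le h(\delta)$. Run Algorithm 1 at $\bar\theta$.
> 2. Put all retired cells in $\mathcal P$. If $h(\delta)>\delta$, let $A$ be the union of the cells kept at depth $J$. Otherwise add these cells to $\mathcal P$ and let $A=\emptyset$.
> 3. Run Algorithm 2 and replace $\bar\theta$ by $(\bar\theta+z)/2$.
>
> Return $\hat\theta=\bar\theta$.

Since $2^{I-1}\le2/\varepsilon$, every $\delta_k$ is at most $1/22$.

**Lemma 4 (Averaging Cancels the Slack).** Conditionally on the anchor, each stage satisfies
$$\mathbb EF\big(\tfrac12(\bar\theta+z)\big)-F^*\le\tfrac12\big(F(\bar\theta)-F^*\big)+\tfrac{11}2\delta.$$

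---

# Supplementary Information

## A Research Background

**Complexity of tail-risk minimization.** The closest result is that of Levy et al. [3]. Their lower bound concerns randomly drawn tasks, so it does not constrain a sampler that chooses identifiers. Carmon and Hausler [6] treat $k$ tasks with $\tilde O(k\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations. On an $\varepsilon$-grid this gives $\tilde O(\varepsilon^{-d-2/3}+\varepsilon^{-2})$, which exceeds $N_{\rm MC}$ in the regime of Table 1. Curi et al. [7] formulate CVaR minimization as a game against a sampler with capped weights, as Algorithm 2 does on $\mathcal P$.

**Predictive task sampling.** The analyses in [1,4,5] concern ranking stability, convergence, acquisition rules and one-step prediction error. They do not give matching bounds on the total number of evaluations.

**Borrowed techniques.** The survey adapts the dyadic refinement of Bernard et al. [8], who obtain optimal rates for estimating a failure probability at a known threshold. Heinkenschloss et al. [9] use a surrogate to localize the tail for CVaR estimation. Parent–child differences come from multilevel Monte Carlo [10] and algorithmic chaining [11]. Scale-dependent learning rates come from [12]. Hiding bumps in cells is a classical lower-bound method [13], and Step ① of Theorem 1 is the known string-guessing argument [14].

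## B Proofs of the Lower Bounds

### B.1 Lemma 1 (Admissible Landscapes)

*Proof.* The range follows from (3) and $H\le1/288$. The function is continuous. Its Lipschitz constant is at most $H\cdot\frac32\cdot\frac{2d}r=1$ on each cell and $1/4$ on each side of the plateau. Hence it is $1$-Lipschitz.

The law of $f(\tau)$ has density $\nu=\nu_0+\nu_1$, where $\nu_1$ comes from the plateau. We have $\nu_0\le4$ and $\nu_1\le2p/H$, with respective masses $1-p$ and $p$. By (2),
$$\|\nu\|_2^2\le4(1-p)+8p+2p^2/H\le8+6dp^2/r\le\rho/2.$$
By Cauchy–Schwarz, $f(\tau)-f(\tau')$ has density at most $\|\nu\|_2^2$. Integrating over $[-s,s]$ proves the margin inequality. ∎

### B.2 Theorem 1 (Lower Bound for Every Algorithm)

*Proof.* We draw the instance at random. It suffices to bound the average error of a deterministic algorithm making $N$ evaluations.

**① The term $\varepsilon^{-2}$.** Let $n=\lfloor1/(25\varepsilon^2)\rfloor\ge4$, $R=1/(2\sqrt n)$ and $\Theta=[-R,R]^n$. For independent uniform signs $\sigma_i$, take
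$$\ell(\tau;\theta)=\tfrac12-\tfrac14\tau_1+\max_i\sigma_i\theta_i.$$
The assumptions hold with margin constant $8$.

To answer a query, scan coordinates in decreasing order of $|\theta_i|$, breaking ties by index. Stop at the first $i$ with $\sigma_i=\operatorname{sign}\theta_i$, where $\operatorname{sign}0=1$. This coordinate attains the maximum and supplies the subgradient. If the scan never stops, all signs have been exposed and determine the answer. Each newly exposed sign stops the scan with probability $1/2$, so a scan exposes at most two new signs in expectation.

Run one more scan at the output. If $N+1\le n/4$, Markov's inequality shows that some sign remains unexposed with probability at least $1/2$. On that event $\max_i\sigma_i\hat\theta_i\ge0$, whereas its minimum over $\Theta$ is $-R$. The expected error is at least $R/2>\varepsilon$. Thus $N^*=\Omega(\varepsilon^{-2})$.

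**② Hiding the tail in a plateau.** Write $h=h(\varepsilon)$. Choose $r\in[(700d)^2h,\,2(700d)^2h]$ with $1/r$ an integer. For $\varepsilon\le c_d$, such an $r$ exists and satisfies $r\le1/(96d)$. Take $p_0=0$ and the largest $p$ allowed in Section 4.2. Then $p$ is at least half the bound in (2), so
$$M\ge c_d\,m(h)h^{-d}.$$
Put
$$K_0=\max\{1,\lfloor qr^{-d}\rfloor\},\qquad n=\min\{K_0,r^{-2}\},\qquad K=n\lfloor K_0/n\rfloor.$$
Then $qr^{-d}/4\le K\le K_0\le\varepsilon^{-2}$. If $M<K$, Step ① already proves the theorem.

Otherwise form $K$ disjoint blocks of $L=\lfloor M/K\rfloor$ cells, so that $KL\ge M/2$. Assign $K/n$ blocks to each coordinate $i\in\{1,\dots,n\}$. Independently in each block, mark one uniformly chosen cell and give it a uniform sign.

Let $\Theta=[-H/4,H/4]^n$ and $\xi=4\theta/H\in[-1,1]^n$. Every unmarked cell has profile $\psi/2$. A marked cell with sign $\sigma$ and coordinate $i$ has profile
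$$\varphi(\psi)=\psi+\tfrac12\sigma\xi_i(\psi-\tfrac12)_+.$$
Define $\ell(\cdot;\theta)$ by (3). It is affine in $\theta$ with gradient norm at most $1$. The diameter of $\Theta$ is $H\sqrt n/2\le1$. Lemma 1 gives the remaining assumptions.

**③ The objective is affine.** Call the subset $\{\psi_c>1/2\}$ of a marked cell its *core*. On the cores the loss exceeds $(1+H)/2$. Elsewhere it is at most $(1+H)/2$ and does not depend on $\theta$. Let $X_i$ be the sum of the signs assigned to coordinate $i$. We claim that
$$F(\theta)=F(0)+\lambda\sum_i\xi_iX_i,\qquad\text{with deterministic }\lambda\ge\frac H{64K}.\tag{5}$$

If $Kr^d/2\le q$, the tail contains all cores. Since $\mathbb E(\psi-\frac12)_+=1/8$, we obtain $\lambda=Hr^d/(16q)\ge H/(64K)$.

Otherwise $K=1$, and the tail is the subset $\{\psi_c>1-qr^{-d}\}$ of the single core. There $\psi_c-\frac12$ has mean at least $1/4$, so $\lambda\ge H/8$. This proves (5).

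We have $\mathbb EX_i^2=K/n$ and $\mathbb EX_i^4\le3(K/n)^2$. Hölder's inequality gives $\mathbb E|X_i|\ge\sqrt{K/(3n)}$. Therefore
$$\mathbb E[F(0)-F^*]\ge\lambda\sqrt{nK/3}.\tag{6}$$

**④ Few marks can be found.** Strengthen each query so that it reveals whether its cell is marked and, if so, its sign. Let $D$ be the number of marks found, and suppose $N\le KL/576$.

Fix a block and condition on all other blocks. Until its mark is found, the algorithm probes its cells in a fixed order. The mark is among the first $\lfloor L/24\rfloor$ distinct cells of that order with probability at most $1/24$. Moreover, at most $24N/L$ blocks receive more than $L/24$ queries. Hence
$$\mathbb ED\le K/24+24N/L\le K/12.$$

Let $X_i'$ be the sum of the revealed signs of coordinate $i$. Unrevealed signs remain uniform given the history. Thus $X_i'$ evolves as a martingale, and $\sum_i\mathbb E(X_i')^2=\mathbb ED$. For the same reason, the output $\hat\xi=4\hat\theta/H$ satisfies
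$$\mathbb E\sum_i\hat\xi_iX_i=\mathbb E\sum_i\hat\xi_iX_i'\ge-\sqrt{n\,\mathbb ED}\ge-\tfrac12\sqrt{nK/3}.$$
Combining this with (5) and (6),
$$\mathbb E[F(\hat\theta)-F^*]\ge\frac r{666d}\sqrt{\frac n{K_0}}\ge\frac{\min\{r,\sqrt{r^d/q}\}}{666d}>\varepsilon.$$
The last step uses $r\ge(700d)^2h$. Hence $N^*>KL/576\ge c_d\,m(h)h^{-d}$. Together with Step ①, this proves the theorem. ∎

### B.3 Theorem 3 (Lower Bound for Selection-Only Pipelines)

*Proof.* By reflecting $[0,1]$ if necessary, assume $\theta_1\le1/2$.

**① An instance whose average gradient points the wrong way.** Put
$$h'=1000\,d^{3/2}\max\{\varepsilon,\rho^{-1/3}(q\varepsilon)^{2/3}\},$$
and choose $r\in[h',2h']$ with $1/r$ an integer. For $\varepsilon\le c_dq$ this is possible, and $r\le\min\{q/2,1/(96d)\}$. Let $p$ be the largest even multiple of $r$ satisfying (2) and $p\le q$. Then $p\ge\min\{q,\sqrt{\rho r}\}/(10\sqrt d)$. Set $p_0=q-p/2$ and $\gamma=Hp/(16q)$. These choices give
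$$\frac\gamma2\ge\frac{\min\{r,\sqrt\rho\,r^{3/2}/q\}}{960\,d^{3/2}}>\varepsilon.\tag{7}$$

Pair the plateau cells. Give the cells in each pair opposite signs $\sigma_c$, choosing the orientations independently and uniformly. Let $f_\theta$ be (3) with profiles $\sigma_c(1-\theta/2)\psi$, and put
$$\ell(\tau;\theta)=f_\theta(\tau)+\gamma\theta.$$
The gradient is $\gamma$ off the plateau and $\gamma-H\sigma_c\psi_c/2$ on cell $c$. Its magnitude is at most $H$. By Lemma 1, all assumptions hold.

The positive cells together with $\{\tau_1<p_0\}$ have volume $q$. They form the tail for every $\theta$. Consequently,
$$F(\theta)=F(0)+\gamma\theta-\frac{Hp}{8q}\theta=F(0)-\gamma\theta,$$
so $F(\theta)-F^*=\gamma(1-\theta)$.

**② Selection cannot correct the gradient.** Suppose $N=\mathcal BT\le qr^{-d}/128$. Whenever a plateau task is evaluated, reveal the signs of its pair. Let $V_t$ be the volume of the pairs revealed before iteration $t$. The pools contain $Np/q$ plateau tasks in total in expectation, so
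$$\mathbb EV_t\le2r^dNp/q.$$

Let $\bar g_t$ be the average selected gradient. Given the history, the new pool and the selection, every unrevealed sign has mean zero. Given the history, the pool contains $\hat{\mathcal B}V_t$ tasks from revealed pairs in expectation. Hence
$$\mathbb E[\bar g_t\mid\text{history}]\ge\gamma-\frac{HV_t}{2q}.$$
Since $0\le\theta_t\le1$ and $H\,\mathbb EV_t/(2q)\le16\gamma Nr^d/q\le\gamma/8$, we get
$$\mathbb E[\theta_t\bar g_t]\ge\gamma\,\mathbb E\theta_t^2-\gamma/8.$$
Counting all plateau tasks in the pool also gives $\mathbb E|\bar g_t|\le\gamma+Hp/(2q)=9\gamma$. Therefore $\mathbb E\bar g_t^2\le9H\gamma\le\gamma/4$.

**③ The iterates stay away from the optimum.** Projection does not increase the distance to $0$. Using $\eta_t\le1$,
$$\mathbb E\theta_{t+1}^2\le(1-2\eta_t\gamma)\,\mathbb E\theta_t^2+\eta_t\gamma/2.$$
By induction, $\mathbb E\theta_t^2\le1/4$ for all $t\le T+1$. Every preset average therefore satisfies $\mathbb E\hat\theta\le1/2$. By (7), its expected error exceeds $\varepsilon$. This holds on average over the signs, and hence for some choice of signs. Substituting $r\le2h'$ into the budget $qr^{-d}/128$ completes the proof. ∎

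## C Convergence Analysis

### C.1 Lemma 2 (Survey Guarantee)

*Proof.* On a cell of depth $j$, the loss at $\bar\theta$ differs from $y_c$ by at most $s_j/2$. Thus it is at least $v_j-s_j/2$ on a set of volume at least $q$, which gives $\bar v\ge v_j-s_j/2$. On a retired cell the loss is at most $v_j-6.5s_j\le\bar v-6s_j$.

Cells with $y_c>v_j$ have total volume less than $q$. On the other kept cells, the loss lies in an interval of length $8s_j$. If their volume is $V$, two independent tasks both fall there with probability $V^2$. Assumption 3 gives $V^2\le8\rho s_j$, so $V\le3m(s_j)$.

For $j\ge1$, it follows that $|\mathcal C_j|s_j^d\le q+3m(2s_j)\le5(q+m(s_j))$. The case $j=0$ holds because $m(1)=1$. ∎

### C.2 Lemma 3 (Optimality up to Slack)

*Proof.* Steps 1 and 2 of Algorithm 2 each use at most two evaluations per iteration. Write $g_{t,c}=g(\tau_c;x_t)$ and $\mathbf s=(s_c)_{c\in\mathcal P}$. Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Note that $S\ge1$ and $\Lambda\ge1$. By (4),
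$$\eta_cTs_c\ge\Lambda.\tag{8}$$

**① Moments of the predictions.** The differences $D_b$ telescope along the ancestors of $c$, so $\mathbb E_t\hat g_{t,c}=g_{t,c}$. We have $|D_b|\le2s_b$, including at the root, and $s_j\sqrt{|\mathcal C_j|}\le S$. Hence
$$\mathbb E_t\hat g_{t,c}^2=\sum_{b\supseteq c}\frac{D_b^2}{\pi_b}\le4S^2,\qquad|\hat g_{t,c}|\le\frac{2S^2}{s_c}.\tag{9}$$
In particular, $|\eta_cR_{t,c}|\le1/4$ and $\eta_c\mathbb E_tR_{t,c}^2\le s_c$.

Let $Z_c=T^{-1}\sum_t(g_{t,c}-\hat g_{t,c})$. By (9), the martingale differences $\eta_c(g_{t,c}-\hat g_{t,c})$ have magnitude at most $1/4$ and conditional variance at most $\eta_cs_c$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\eta_cTZ_c}\le e^{\eta_cTs_c}$. Using $y_+\le e^y$, (8) and $|\mathcal P|\le2^{Jd}$,
$$\sum_c\mathbb E(Z_c-2s_c)_+\le\sum_c\frac{e^{-\eta_cTs_c}}{\eta_cT}\le2^{Jd}e^{-\Lambda}=\delta.\tag{10}$$

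**② Regret of the sampler.** For every $w\in\mathcal W$, Bregman projection gives $\mathsf D(w,w_{t+1})\le\mathsf D(w,\tilde w)$. Expanding the right side and using the same exponential inequality,
$$\mathsf D(w,w_{t+1})\le\mathsf D(w,w_t)-\langle w,R_t\rangle+\sum_cw_{t,c}(R_{t,c}+\eta_cR_{t,c}^2).$$
Since $w_c/w_{1,c}\le e^\Lambda$, inequality (8) gives $\mathsf D(w,w_1)/T\le\langle w,\mathbf s\rangle+\delta$. Also,
$$\langle w,Z\rangle\le2\langle w,\mathbf s\rangle+\sum_c(Z_c-2s_c)_+.$$
Sum over $t$ and use $T^{-1}\sum_t(g_t-2\mathbf s)=T^{-1}\sum_tR_t+Z$. Simultaneously for all $w\in\mathcal W$,
$$\frac1T\sum_t\langle w,g_t-5\mathbf s\rangle\le\frac1T\sum_{t,c}w_{t,c}(R_{t,c}+\eta_cR_{t,c}^2)+\delta+\sum_c(Z_c-2s_c)_+.$$
We have $\mathbb E_t[R_{t,c}+\eta_cR_{t,c}^2]\le g_{t,c}-s_c$. With (10), this yields
$$\mathbb E\sup_{w\in\mathcal W}\frac1T\sum_t\langle w,g_t-5\mathbf s\rangle\le\mathbb E\frac1T\sum_t\langle w_t,g_t-\mathbf s\rangle+2\delta.\tag{11}$$

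**③ Regret of the learner.** Put $A_t=\{\tau\in A:g(\tau;x_t)>0\}$ and $W_t=\mu(A_t)/q$. Define the convex function
$$\mathcal L_t(x)=\zeta+\frac1q\int_{A_t}g(\cdot;x)+\sum_cw_{t,c}\big(g(\tau_c;x)-s_c\big).$$
The vector $\mathbb E_tG_t$ is a subgradient of $\mathcal L_t$ at $x_t$. Bounding the three terms of $G_t$ separately gives
$$\mathbb E_t\|G_t\|^2\le3\big(1+3(a/q)W_t+3\big).$$
Thus $\frac\eta2\mathbb E_t\|G_t\|^2\le\delta+\delta W_t$. The squared diameter of $\mathcal X$ is at most $5$, and $5/(2\eta T)\le\delta$. Telescoping $\|x_{t+1}-x\|^2\le\|x_t-\eta G_t-x\|^2$ gives, for each fixed $x\in\mathcal X$,
$$\mathbb E\frac1T\sum_t\mathcal L_t(x_t)\le\mathbb E\frac1T\sum_t\big(\mathcal L_t(x)+\delta W_t\big)+2\delta.\tag{12}$$

Let $\theta^*$ minimize $F$, let $v^*=v(\ell(\cdot;\theta^*))$, and put $x^*=(\theta^*,v^*)$. On each cell, $g(\tau_c;x^*)-s_c\le g(\tau;x^*)$. Together with $0\le w_{t,c}\le\mu(c)/q$, this gives
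$$\mathcal L_t(x^*)\le v^*+\frac1q\int g(\cdot;x^*)_+=F^*.$$

The quantity $W_t$ can be large, but raising the comparison threshold cancels it. The slope of $\mathcal L_t$ in $\zeta$ is $1-W_t-\|w_t\|_1$, so
$$\mathcal L_t(\theta^*,v^*+\delta)\le F^*+\delta-\delta W_t.$$
Taking $x=(\theta^*,v^*+\delta)$ in (12),
$$\mathbb E\frac1T\sum_t\mathcal L_t(x_t)\le F^*+3\delta.\tag{13}$$

**④ Combining the two bounds.** For $u\in\mathcal U$, the vector $w_c=\int_cu$ lies in $\mathcal W$. Convexity in $\theta$ and Lipschitz continuity in $\tau$ give
$$\int u\,\big(\ell(\cdot;z)-6s\big)\le\frac1T\sum_t\Big[\zeta_t+\frac1q\int_Ag(\cdot;x_t)_++\langle w,g_t-5\mathbf s\rangle\Big].$$
Take the supremum over $u$ and then expectations. By (11), the result is at most $\mathbb E\,T^{-1}\sum_t\mathcal L_t(x_t)+2\delta$. Inequality (13) completes the proof. ∎

### C.3 Lemma 4 (Averaging Cancels the Slack)

*Proof.* Write $\ell(\cdot;\bar\theta)=\bar v+(\ell(\cdot;\bar\theta)-\bar v)_+-\Delta$. By (1), every $u\in\mathcal U$ satisfies
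$$\int u\,\ell(\cdot;\bar\theta)\le F(\bar\theta)-\int u\Delta.$$
Lemma 2 gives $6s\le\Delta$ on retired cells. A kept cell belongs to $\mathcal P$ only when its side is at most $\delta$. Hence $6s\le\Delta+6\delta$ everywhere, and
$$\int u\,\ell(\cdot;z)\le\operatorname{CVaR}\big(\ell(\cdot;z)-6s\big)+\int u\Delta+6\delta.$$
Average the two inequalities, so that the terms $\int u\Delta$ cancel. Use convexity, take the supremum over $u$, and apply Lemma 3. ∎

### C.4 Theorem 2 (Matching Upper Bound)

*Proof.* **① Accuracy.** The initial error is at most $1$. Iterating Lemma 4,
$$\mathbb EF(\hat\theta)-F^*\le2^{-I}+\frac{11}2\cdot\frac\varepsilon{44}\sum_{i\ge0}(3/4)^i\le\varepsilon.$$

**② Cost of one stage.** Write $h=h(\delta)$, so that $h/2<s_J\le h$ and $qh^{-d}\le\delta^{-2}$. The survey costs $\sum_j|\mathcal C_j|\le4^JS^2\le T$ evaluations. It therefore suffices to bound (4).

If $A\ne\emptyset$, then $h^d=q\delta^2$, and Lemma 2 gives
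$$\frac a{q\delta^2}\le(q+3m(h))h^{-d}\le3\Psi(\delta).$$

Suppose $d\ge3$. The function $(q+m(s))/\sqrt s$ is nonincreasing, so Lemma 2 also gives
$$s_j^2|\mathcal C_j|\le5(q+m(s_J))\,s_J^{2-d}\,2^{-(J-j)(d-5/2)}.$$
Take square roots and sum the geometric series. This yields
$$4^JS^2\le C_d(q+m(h))h^{-d}\le C_d\Psi(\delta).$$

If $d\le2$, then $|\mathcal C_j|\le4^j$, so $S\le J+1$. Since $h\ge\delta$, we get $4^JS^2\le C_d\delta^{-2}\log^2(1/\delta)$. In both cases $\Lambda\le C_d\log(1/\delta)$.

**③ Summing the stages.** For $\lambda\ge1$ we have $h(\lambda\delta)\ge\lambda^{\min\{1,2/d\}}h(\delta)$. Since $m(s)/\sqrt s$ is nonincreasing, it follows that $\Psi(\lambda\delta)\le\lambda^{-1/2}\Psi(\delta)$. Therefore
$$\sum_k\Psi(\delta_k)\le\Psi(\varepsilon/44)\sum_{i\ge0}(2/3)^{i/2}\le C_d\Psi(\varepsilon).$$
Finally, $\log(1/\delta_k)\le\log(44/\varepsilon)$ at every stage. ∎

### C.5 Proposition 1 (Cost of Measuring Tail Risk)

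*Proof.* Let $f=\ell(\cdot;\bar\theta)$ and $h_0=(q\varepsilon^2)^{1/(d+2)}$. Run the survey to the least depth $J$ with $s_J\le h_0$. By Lemma 2, this costs at most $C_d(q+m(h_0))h_0^{-d}$ evaluations.

Let $A$ be the union of the final kept cells, with volume $a\le q+3m(h_0)$. It contains $\{f\ge\bar v\}$. Put $y_\pm=v_J\pm s_J/2$. Within $A$, the inequality $f>y_+$ can hold only on cells with $y_c>v_J$, whose total volume is less than $q$. Hence $\bar v\in[y_-,y_+]$. With $P(y)=\mu(A\cap\{f>y\})$, equation (1) becomes
$$F(\bar\theta)=y_-+\int_{y_-}^{y_+}\min\{1,P(y)/q\}\,dy+\frac1q\int_A(f-y_+)_+.$$

The last integrand lies in $[0,1]$ and is supported on a known set of volume less than $q$. Thus $\lceil4/\varepsilon^2\rceil$ uniform samples from that set estimate the last term with mean absolute error at most $\varepsilon/2$.

For the middle term, use $N$ uniform samples from $A$. The empirical estimate $\hat P(y)$ is unbiased, with variance at most $aP(y)/N$. Considering $P\le q$ and $P>q$ separately gives
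$$\mathbb E\big|\min\{1,\hat P/q\}-\min\{1,P/q\}\big|\le\frac{\mathbb E|\hat P-P|}{\max\{P,q\}}\le\sqrt{\frac a{qN}}.$$
The integration interval has length at most $h_0$. Taking $N=\lceil4ah_0^{-d}\rceil$ therefore gives error at most $\varepsilon/2$.

The stated cost follows from $qh_0^{-d}\le\varepsilon^{-2}$ and $m(h_0)h_0^{-d}\le\sqrt\rho\,N_{\rm MC}^{(2d-1)/(2d+4)}$. ∎
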